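# An Approximation Scheme for Energy-Aware, Device-to-Device Model Aggregation over Degree-Bounded Trees in the Plane

Claude

*Autonomous unpublished manuscript*

***Abstract*— In device-to-device (D2D) assisted federated learning, devices add up their local models on the way to an edge server. Li et al. optimized this process for pairs of devices and asked about larger groups. We study groups of unrestricted size and depth. All $n$ devices contribute, the server accepts at most $K$ uplinks, and device $v$ accepts at most $b_v\ge2$ incoming models. The devices lie in the plane, and a D2D link of any length $d$ is available at energy $d^\alpha$, where $\alpha\ge1$. Uplink energies are arbitrary, provided that each is at least a fixed fraction $\gamma$ of the D2D energy over the same distance. We give a deterministic algorithm that respects every bound and uses at most $1+\varepsilon$ times the minimum total energy, in time $f(\alpha,\gamma,\varepsilon)\,n^{O(1)}$. For $\alpha=1$ this yields a polynomial-time approximation scheme for the Euclidean degree-3 and degree-4 minimum spanning tree problems in the plane. To our knowledge, only a quasi-polynomial scheme was known for them. The main step shows that degree bounds can be replaced, with negligible loss, by tolls that depend only on the local spacing of the devices.**

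***Index Terms*—Edge computing, D2D-assisted federated learning, energy minimization, degree-bounded spanning trees, approximation schemes.**

## I. Introduction

In each round of federated learning, an edge server needs a weighted sum of the models trained by its devices. Uploading these models drains batteries, and the server can listen to only a limited number of devices at once. A sum of models is no larger than one model, so devices can save energy and bandwidth by adding their models before uploading.

Li et al. [1] developed this idea for pairs. One device passes its model to a partner, at most $K$ devices contact the server, and a maximum weight matching selects the pairs. They left open how to form groups of more than two devices, and whether doing so pays.

In a larger group, a relay faces the same restriction as the server: it can receive only a few models per round. The transmissions must therefore form a tree with a degree bound at every node. Finding such a tree with nearly minimum energy raises three difficulties.

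First, geometric approximation schemes simplify a solution by adding cheap connecting links. Here every branching point must be a device, and the nearby devices may have no capacity left. Where can the new links be attached?

Second, energy violates the triangle inequality when the path-loss exponent exceeds one. Passing a surplus link along a path may cost far more than the path itself. How can overloads be removed cheaply?

Finally, the candidate links cross one another, and a crossing is not a device. How can algorithms for planar graphs be applied?

The new idea is to let a device exceed its bound for a toll, determined by the distance to its $M$th nearest device. The tolls are small enough to make the relaxed problem tractable. We prove that, for one of a bounded number of values of $M$, they are also large enough that all overloads in a nearly optimal solution can be removed at negligible cost.

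Our contributions are as follows.

- We give an approximation scheme for the problem with tolls (Theorem 1).
- We derive a $(1+\varepsilon)$-approximation that violates no degree bound (Theorem 2). It applies in the plane, for every exponent $\alpha\ge1$, every $K$, and all fan-in bounds of at least two, under the energy model of Section III.
- We obtain a polynomial-time approximation scheme for minimum spanning trees of planar point sets with degree bounds of at least three (Corollary 1).

Section II reviews earlier work, and Section III defines the problem. Section IV solves the problem with tolls, and Section V removes the tolls. Section VI compares trees with pairs, and Section VII concludes.

## II. Related Work

Several studies use D2D links for model aggregation. Li et al. [1] maximized the amount of training data under per-device energy budgets, using pairs. Hosseinalipour et al. [2] studied learning over multi-layer D2D networks. Huang et al. [3] optimized a topology in which devices aggregate and forward gradients.

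Degree-bounded Euclidean spanning trees in the plane have a longer history. Papadimitriou and Vazirani [4] proved NP-hardness for degree 3, and Francke and Hoffmann [5] proved it for degree 4. Monma and Suri [6] showed that some minimum spanning tree has degree at most 5. Khuller et al. [7] obtained ratios $1.5$ and $1.25$ for degrees 3 and 4. Chan [8] improved these to $1.402$ and $1.143$, and Jothi and Raghavachari [9] reached $1.1381$ for degree 4. Arora and Chang [10] achieved $1+\varepsilon$ in quasi-polynomial time. For arbitrary edge costs, Singh and Lau [11] attained the optimal cost while exceeding each degree bound by at most one. De Berg et al. [12] studied tours under powers of Euclidean distances, and gave a scheme for $\alpha\ge2$ in the plane when points may be revisited.

We use several known ideas. Penalties on degrees go back to Held and Karp [13]. Fekete et al. [14] reduced degrees by "adoptions" chosen through a minimum-cost flow, and our Lemma 5 adapts their technique to powers of distances. Restricting the search to a light graph follows Rao and Smith [15]. Contracting a cheap edge set to obtain bounded treewidth is due to Klein [16]; see also [17].

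None of these works gives a polynomial-time approximation scheme that respects degree bounds of 3 or 4, even for $\alpha=1$. Our main additions are the rounding argument in Lemmas 6 and 7 and the crossing bound in Lemma 3.

## III. Preliminaries

### A. System Model

Let $V$ be a set of $n$ devices at distinct points of the plane, and let $s$ be the server, also located in the plane. In a round, each device sends one vector: the weighted sum of its own model and those it has received.

An *aggregation tree* is a spanning tree of $V\cup\{s\}$, rooted at $s$, in which $s$ has at most $K\ge1$ children. Edges at $s$ are *uplinks*, and the other edges are *links*. The children of $s$ are *gateways*, and the subtree of a gateway is a group.

Device $v$ has an integer fan-in bound $b_v\ge2$. A tree is *feasible* if each device $v$ has at most $b_v$ children, that is, degree at most $b_v+1$.

### B. Energy Consumption of Devices

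Suppose that the channel gain at distance $d$ is proportional to $d^{-\alpha}$, and that senders use the least power that achieves a fixed signal-to-noise ratio. In suitable units, a link $uv$ then costs $|uv|^\alpha$. The channel in [1] has $\alpha=2$.

The uplink of $v$ costs a given amount
$$c_v\ge\gamma\,|vs|^\alpha,\tag{1}$$
where $\gamma\in(0,1]$ is fixed. The value $c_v=\infty$ marks an unavailable uplink, and at least one uplink is available. We write $E(F)$ for the total energy of an edge set $F$.

This model differs from [1] in that all devices participate, power is continuously adjustable, and there is no cap on D2D range, individual energy, or number of hops.

The quantity $E(F)^{1/\alpha}$ is the $\ell_\alpha$-norm of the link lengths together with the numbers $c_v^{1/\alpha}$ of the uplinks. Suppose that $F'$ arises from $F$ by moving some link ends, each at most once, through distances $d_1,d_2,\dots$. Minkowski's inequality gives
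$$E(F')^{1/\alpha}\le E(F)^{1/\alpha}+2\Big(\sum_j d_j^\alpha\Big)^{1/\alpha}.\tag{2}$$

### C. Problem Definition

The *energy-aware D2D aggregation problem* is to find a feasible aggregation tree of minimum energy. We denote this energy by $\mathrm{OPT}$. Running times count operations on real numbers, including elementary functions.

For an integer $2\le M\le n$ and a point $x$, let $\rho_M(x)$ be the radius of the smallest closed disk centered at $x$ that contains at least $M$ devices. The function $\rho_M$ is positive and 1-Lipschitz, and it is nondecreasing in $M$. Given $A\ge1$, define
$$\Phi_M(F)=E(F)+\sum_{v\in V}\big(\deg_F(v)-b_v-1\big)_+\,\big(A\rho_M(v)\big)^\alpha.\tag{3}$$
The *tolled problem* is to minimize $\Phi_M$ over all aggregation trees, feasible or not. Its optimum $\mathrm{OPT}_M$ satisfies
$$0\le\mathrm{OPT}_M\le\mathrm{OPT}_{M'}\le\mathrm{OPT}\qquad(M\le M').\tag{4}$$
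Deleting edges never increases $\Phi_M$.

Let $W$ be the energy of a Euclidean minimum spanning tree of $V$. This tree minimizes energy among spanning trees of $V$, and its degrees are at most 6.

*Lemma 1:* We have $W\le2^\alpha\,\mathrm{OPT}/\gamma$ and $\sum_{v\in V}\rho_M(v)^\alpha\le2(2M)^\alpha W$.

*Proof:* In an optimal tree, delete $s$ and join the gateways in order of increasing distance from $s$. The new link from a gateway $v$ to its predecessor has length at most $2|vs|$. The first bound now follows from (1).

For the second, take a closed walk that traverses each edge of the minimum spanning tree twice, and fix one visit to each device $v$. The next $2(M-1)$ steps use at least $M-1$ distinct edges, so they cover at least $M$ devices. Hence $\rho_M(v)^\alpha$ is at most $(2M)^{\alpha-1}$ times the energy of these steps. Each step is used for at most $2M$ devices, and the walk has energy $2W$. ∎

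## IV. Algorithm for the Tolled Aggregation Problem

### A. Overview of the Algorithm

Tolls are negligible on links that are long compared with the spacing at both ends. Such links can be taken from a suitable minimum spanning tree. For the other links, each device needs to propose only a bounded number of candidates. We draw the resulting graph so that its crossings are cheap, contract a cheap part of the drawing, and solve the remainder by dynamic programming.

Fix $A$ and $M$, and write $\rho=\rho_M$, $\Phi=\Phi_M$ and $h=A\rho$. Define the *weight* and *size* of a pair of points by
$$w(xy)=|xy|^\alpha+h(x)^\alpha+h(y)^\alpha,\qquad\sigma(xy)=w(xy)^{1/\alpha}.$$
The weight of a link covers its energy and any tolls it causes. Thus, for every set $F'$ of links,
$$\Phi(F\cup F')\le\Phi(F)+w(F').\tag{5}$$

We use the following result.

*Contraction theorem [16], [17]:* Given a planar graph $G$ with nonnegative edge weights $w$ and an integer $q\ge2$, one can find in polynomial time an edge set $Z$ with $w(Z)\le w(G)/q$ such that $G/Z$ has treewidth $O(q)$.

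The algorithm has parameters $\delta,\xi\in(0,1/2]$ and $q$. In this section, constants in $O(\cdot)$ may depend on $\alpha,\gamma,A,M,\delta$, but not on $\xi$ or $q$. The symbol $C_\alpha$ denotes constants depending only on $\alpha$.

### B. Algorithm

*Candidate graph.* For each device $u$, take a square grid whose cells have diameter $\delta\rho(u)/A$. Consider the other devices within distance $h(u)/\delta$ of $u$. If a cell holds fewer than $M$ of them, join $u$ to all of those in the cell. Otherwise, join $u$ to one of them. The graph $H$ consists of these *local edges* and a minimum spanning tree of $V$ under $w$, computed by Kruskal's algorithm.

*Drawing.* Draw each $e=uv\in H$ as the two equal sides of an isosceles triangle with base $uv$ and base angle $\theta_e\in(0,\delta)$, on a fixed side of $uv$. This curve has length at most $(1+\delta)|e|$. It lies in the disk $D_e$ of radius $\sigma(e)$ centered at a fixed end of $e$.

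Let $L_e(\theta)$ be the total weight of the edges $g\in H\setminus\{e\}$ such that $\sigma(g)\le\sigma(e)$ and $D_g$ meets the curve of $e$ drawn with angle $\theta$. This step function has $O(|H|)$ breakpoints. Choose $\theta_e$ in an open interval on which $L_e$ is at most its mean over $(0,\delta)$.

We fix the angles one at a time. We skip any value at which a new segment would

- pass through a third device, an earlier apex or an earlier crossing;
- have its apex on an earlier segment; or
- be parallel to an earlier segment or perpendicular to an edge of $H$.

Only polynomially many values are skipped. Apart from common ends, two curves then meet in at most four proper crossings, and no three curves share a crossing. Making every crossing a vertex gives a planar graph $G$. An edge of $G$ with ends $x,y$ has weight $w(xy)$.

*Contraction.* Apply the contraction theorem to obtain $Z$, and let $X$ be the set of ends of edges of $Z$. Form $H'$ from $H$ by cutting the curves at the crossings that belong to $X$. Its vertex set is $V\cup X$, and it contains all edges of $Z$. An edge of $H'$ with ends $x,y$ has energy $|xy|^\alpha$.

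An edge at a device $v$ is *counted at $v$* if it is the uplink of $v$, or if it is the end piece of an edge $e\in H$ with $\sigma(e)\le h(v)/\xi$. Let $\Phi'$ be the cost (3), with tolls charged only at devices outside $X$ and with only counted edges contributing to degrees.

**Algorithm 1: Tolled aggregation.**

1. Construct $H$, its drawing, and $G$.
2. Compute $Z$ and $H'$.
3. Find a set $F$ of edges of $H'$ outside $Z$, together with at most $K$ uplinks, that minimizes $\Phi'(F)$ subject to $F\cup Z$ connecting $V\cup\{s\}$.
4. In $F\cup Z$, move each crossing in $X$ to a nearest device.
5. Return a spanning tree of the resulting graph.

### C. Algorithm Analysis

*Lemma 2:* The graph $H$ has the following properties.

(a) $w(H)=O(W)$.

(b) For every $r>0$ and every disk of radius $r$, only $O(1)$ edges of $H$ with size in $[r,2r]$ have an end in the disk.

(c) Some aggregation tree with all its links in $H$ has $\Phi\le(1+C_\alpha\delta)\mathrm{OPT}_M$.

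*Proof:* (a) Device $u$ creates $O(1)$ local edges. Each has size $O(h(u))$, because $h$ is $A$-Lipschitz. The tree computed by Kruskal's algorithm weighs no more than the Euclidean minimum spanning tree, whose weight is at most $W+6\sum_vh(v)^\alpha$. Apply Lemma 1.

(b) Both ends of every edge in question lie in the concentric disk of radius $3r$.

If such an edge is a local edge created by $u$, then $\rho(u)\ge r'$ for some $r'=\Omega(r)$. A set of diameter less than $r'$ contains fewer than $M$ devices with $\rho\ge r'$. So there are $O(1)$ possible creators and $O(1)$ such edges.

For the tree edges, cover the larger disk by $O(1)$ disjoint cells of diameter $r/(4A)$. Label a device by its cell if that cell holds at least $M$ devices, and by itself otherwise. There are $O(1)$ labels. Two distinct devices with the same label form a pair of weight at most $3(r/4)^\alpha<r^\alpha$. Kruskal's algorithm has therefore connected them before it examines any edge of size at least $r$. It accepts at most one edge with size in $[r,2r]$ for each pair of labels.

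(c) Start with an optimal tree $F_0$ for $\Phi$ and an empty set $F'$. Process each original link $uv$, named so that $h(u)\ge h(v)$.

- If $|uv|>h(u)/\delta$, move it from $F_0$ to $F'$. Its weight is at most $(1+2\delta)|uv|^\alpha$.
- Otherwise, if $uv\in H$, keep it.
- In the remaining case, $v$ lies in a cell of the grid of $u$ that holds at least $M$ devices, and $H$ joins $u$ to some $v'$ in that cell. Replace $uv$ by $uv'$ in $F_0$, and add $v'v$ to $F'$.

In the last case, $|vv'|$, $\rho(v)$ and $\rho(v')$ are at most $\delta\rho(u)/A$. The Lipschitz property gives $|uv|\ge\rho(u)/2$. Hence $|vv'|$, $h(v)$ and $h(v')$ are at most $2\delta|uv|$. Allowing for a new toll at $v'$, the sum $\Phi(F_0)+w(F')$ increases by at most
$$\big((1+2\delta)^\alpha-1+4(2\delta)^\alpha\big)|uv|^\alpha.$$

At the end, $F_0\cup F'$ is connected, the uplinks are unchanged, and $\Phi(F_0)+w(F')\le(1+C_\alpha\delta)\mathrm{OPT}_M$.

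Now replace $F'$ by a minimum-weight set of links that makes $F_0$ connected. Kruskal's algorithm finds one when started from $F_0$. If it uses the same order as before, it rejects every link it rejected before, so the new set lies in $H$. Apply (5) and take a spanning tree. ∎

*Lemma 3:* $w(G)=O(W)$.

*Proof:* We first show that $\sum_eL_e(\theta_e)=O(w(H))$. By the choice of the angles, it suffices to prove this in expectation when each $\theta_e$ is uniform in $(0,\delta)$.

Consider a pair $(e,g)$ with $R=\sigma(e)\ge r=\sigma(g)$. Call it *close* if the center of $D_g$ is within distance $2r^{2/3}R^{1/3}$ of an end of $e$.

Fix $e$ and an integer $j\ge0$, and consider the close pairs with $2^{-j-1}R<r\le2^{-j}R$. Their centers lie in two disks of radius $2\cdot2^{-2j/3}R$. These can be covered by $O(2^{2j/3})$ disks of radius $2^{-j-1}R$. By Lemma 2(b), there are $O(2^{2j/3})$ such edges $g$. Each weighs at most $2^{-j}w(e)$, since $\alpha\ge1$. Summing over $j$, the close pairs contribute $O(w(e))$ to $L_e$.

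If a pair is not close, then $D_g$ subtends an angle $O((r/R)^{1/3})$ at each end of $e$. Each segment of the curve leaves an end of $e$ in a direction that is uniform in an interval of length $\delta$. So the curve meets $D_g$ with probability $O((r/R)^{1/3})$. This probability is zero unless an end of $e$ is within distance $2R$ of the center of $D_g$.

For fixed $g$, Lemma 2(b) leaves $O(1)$ such edges $e$ with $2^jr\le R<2^{j+1}r$. Summing over $j$, the expected contribution of $g$ through pairs that are not close is $O(w(g))$. This proves the claim.

If $x$ is a crossing of $e$ and $g$ with $\sigma(g)\le\sigma(e)$, then $x\in D_g$, and so $h(x)\le(A+1)\sigma(g)$. Therefore
$$\sum_{\text{crossings }x}h(x)^\alpha\le4(A+1)^\alpha\sum_eL_e(\theta_e)=O(w(H)).$$
The pieces of an edge $e$ have total energy at most $(1+\delta)^\alpha|e|^\alpha$, and each crossing has degree four. Hence $w(G)=O(w(H))=O(W)$. ∎

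*Lemma 4:* Step 3 can be performed in time $f\cdot n^{O(1)}$, where $f$ depends only on the parameters and the exponent is absolute.

*Proof:* Compute a tree decomposition of $G/Z$ of width $O(q)$ by [18]. In each bag, replace every crossing outside $X$ by the images in $H'/Z$ of the ends of the two edges of $H'$ through it. Bags grow by a factor of at most four. Every edge of $H'/Z$ has both ends in some bag. A vertex of $H'/Z$, together with the crossings on its incident edges, is a connected set in $G/Z$, so the bags containing that vertex remain connected. We thus have a tree decomposition of $H'/Z$. Add $s$ to every bag.

Use the standard dynamic program for connected subgraphs, deciding each edge once. A state records

- the partition of the bag into components, and which components contain a device;
- the counted degree of each device outside $X$ in the bag; and
- the number of chosen uplinks.

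A toll is charged when its device leaves the bag. A state is discarded if a component containing a device loses its last vertex in the bag. The final bag is $\{s\}$.

Every edge of $H$ at $v$ has size at least $h(v)$. By Lemma 2(b), only $O(\log(1/\xi))$ edges are counted at $v$. The number of states per bag is therefore at most $n+1$ times a function of the parameters. ∎

*Theorem 1:* Let $\alpha\ge1$, $\gamma\in(0,1]$, $A\ge1$, $2\le M\le n$ and $\eta\in(0,1]$. For suitable $\delta,\xi,q$, Algorithm 1 returns an aggregation tree $T$ with
$$\Phi_M(T)\le\mathrm{OPT}_M+\eta\,\mathrm{OPT}$$
in time $f(\alpha,\gamma,A,M,\eta)\,n^{O(1)}$.

*Proof:* Take the tree from Lemma 2(c), cut its links at $X$, and omit the pieces in $Z$. Its energy grows by a factor of at most $(1+\delta)^\alpha$, and no device gains degree. It is a candidate in Step 3. For small enough $\delta$, the set $F$ found there satisfies
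$$\Phi'(F)\le\mathrm{OPT}_M+\tfrac\eta3\,\mathrm{OPT}\le2\,\mathrm{OPT}.\tag{6}$$

By Lemmas 1 and 3,
$$\sum_{x\in X}h(x)^\alpha\le w(Z)=O(\mathrm{OPT})/q.$$
Step 4 moves at most four ends per crossing $x$, each by at most $\rho(x)\le h(x)$. By (2),
$$E(T)^{1/\alpha}\le\big(E(F)+w(Z)\big)^{1/\alpha}+2\big(4w(Z)\big)^{1/\alpha}.\tag{7}$$

Three kinds of edge ends can cause tolls in $T$ that are absent from $\Phi'(F)$.

1. An uncounted end of $e\in H$ at a device $v$ causes at most $h(v)^\alpha\le\xi w(e)$. The total is at most $2\xi w(H)$.
2. The counted ends at devices in $X$ cause $O(\log(1/\xi))\,w(Z)$ in total.
3. An end moved from a crossing $x$ arrives at a device $v$ with $h(v)\le2h(x)$. The total is at most $4\cdot2^\alpha w(Z)$.

Choose $\xi$ so that the first total is at most $\eta\,\mathrm{OPT}/3$. Then choose $q$ so that the other two totals, together with the increase in energy allowed by (7), are at most $\eta\,\mathrm{OPT}/3$. Since $E(F)\le2\,\mathrm{OPT}$, these choices are independent of the instance. Combining them with (6) proves the bound.

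The graph $H$ has $O(n)$ edges and its drawing has $O(n^2)$ crossings. The running time follows from Lemma 4. ∎

## V. Algorithm for the Energy-Aware D2D Aggregation Problem

### A. Transfer Plans

Let $T$ be an aggregation tree, and let $d_v$ be the number of links of $T$ at device $v$, not counting an uplink. A *transfer plan* assigns an amount $y(v,u)\ge0$ to each ordered pair of devices. One unit stands for moving a link end from $v$ to $u$. Writing $\mathrm{out}(v)$ and $\mathrm{in}(v)$ for the total amounts leaving and entering $v$, we require
$$\mathrm{out}(v)\le(d_v-1)_+,\qquad\deg_T(v)-\mathrm{out}(v)+\mathrm{in}(v)\le b_v+1.\tag{8}$$
The cost of the plan is $\sum_{v,u}y(v,u)|vu|^\alpha$. The first constraint will ensure that no end has to move twice, which matters when $\alpha>1$.

### B. Algorithm Overview

An overload can be passed down the tree, where it halves at each branching. It can also be spread over many nearby devices. Both remedies are expensive only where many long links are crowded together. But such crowding would let us improve the tree substantially under the cheaper tolls of a smaller $M$. By (4), a substantial improvement cannot occur at every step of a long increasing sequence of values of $M$. We therefore try every value in such a sequence.

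### C. Algorithm

For an integer $k\ge1$, put
$$\beta=2^{-k},\quad A=\frac{9k}{\beta},\quad Q=\frac{3k(48kA)^2}{\beta^2},\quad N=\frac k\beta,\quad M_i=2Q^i.\tag{9}$$

**Algorithm 2: Energy-aware D2D aggregation.**

1. If $n<M_N$, solve the instance by enumeration.
2. Otherwise, for $i=1,\dots,N$:
   - Run Algorithm 1 with $M=M_i$ and $\eta=\beta/k$ to obtain $T_i$.
   - Compute a minimum-cost integral transfer plan for $T_i$.
   - Execute the plan as in Lemma 5.
3. Return the cheapest resulting tree.

### D. Algorithm Analysis

*Lemma 5:* If $T$ has a transfer plan of cost $P$, possibly fractional, then one can find in polynomial time a feasible tree $T'$ with $E(T')^{1/\alpha}\le E(T)^{1/\alpha}+2P^{1/\alpha}$.

*Proof:* Split each device into nodes $v^-$ and $v^+$. Give $v^-$ supply $\deg_T(v)$, an arc of capacity $b_v+1$ to a common sink, and an arc of capacity $(d_v-1)_+$ to $v^+$. Add uncapacitated arcs $v^+u^-$ of cost $|vu|^\alpha$. Transfer plans correspond to flows in this network. So an integral plan of cost at most $P$ can be found in polynomial time. Discard transfers from a device to itself.

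Execute the units one at a time. Consider a unit from $v$ to $u$. By (8), at least two of the link ends originally at $v$ have not yet moved. One of them belongs to a link that is not on the current tree path from $v$ to $u$. Move that end to $u$. The graph remains a tree.

No uplink changes, and (8) makes the final tree feasible. Each end moves at most once, so (2) gives the energy bound. ∎

The lower end of a link in a rooted tree is called its *child*, and the upper end its *parent*. For each $r=2^j$ with $j\in\mathbb Z$, fix a square grid with cells of diameter $r/(4A)$. We call these *$r$-cells*.

*Lemma 6:* Every aggregation tree $T$ has a set $Y$ of links such that
$$E(Y)\le2\big(\Phi_M(T)-\mathrm{OPT}_M\big)$$
and the following holds. For every $r$-cell, fewer than $M$ links outside $Y$ have length in $[r,2r)$ and their child in that cell.

*Proof:* Order the nodes so that parents precede children. Classify the links by the value $r$ with length in $[r,2r)$ and by the $r$-cell of the child.

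Consider a class with at least $M$ links, and let $u$ be the earliest of their children. The children are distinct, so $\rho_M(u)\le r/(4A)$. Make $u$ the new parent of all the other children in the class, and put their old links into $Y$. Do this for all such classes.

Every device still has an earlier parent and the uplinks are unchanged, so the result is an aggregation tree. Replacing a link $e$ saves $|e|^\alpha$. It adds at most $(r/4)^\alpha$ in energy and at most $(r/4)^\alpha$ in tolls, which together are at most $|e|^\alpha/2$. Hence $\mathrm{OPT}_M\le\Phi_M(T)-E(Y)/2$. Each modified class keeps just one link outside $Y$, and $1<M$. ∎

*Lemma 7:* With the parameters (9), let $M\ge2$ and $M'=QM\le n$. Every aggregation tree $T$ has a transfer plan of cost at most
$$4\beta\,\Phi_{M'}(T)+2k\big(\Phi_{M'}(T)-\mathrm{OPT}_M\big).\tag{10}$$

*Proof:* Write $\rho=\rho_{M'}$.

*Blocks.* For each device $z$, let $B_z$ consist of $M'$ devices nearest to $z$, including $z$. Scan the devices by nondecreasing $\rho$. Select $B_z$ as a *block* if it is disjoint from all earlier blocks.

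For every device $v$, some block $B_z$ with $\rho(z)\le\rho(v)$ meets $B_v$. Assign $v$ to one such block. Then $|vz|\le2\rho(v)$, and the whole block lies within distance $3\rho(v)$ of $v$.

*Active links.* Let $m_v$ be the number of children of $v$. Call $v$ *overloaded* if $x_v=m_v-b_v\ge1$. At an overloaded device, declare $x_v+2$ of its links to children *active*, or $x_v+1$ of them if $v$ is a gateway. Since $b_v\ge2$, this is possible. The number of active links at $v$ is at most $d_v-1$ and at most $3x_v$.

An active link $a$ has level 0 below itself. If a link has level $j$ below $a$ and its child is not overloaded, then the links from that child to its own children have level $j+1$ below $a$. A link has a level below at most one active link.

Let $e(a)$ be a longest link among levels $0,\dots,k-1$ below $a$, and let $\ell(a)$ be its length. The links $e(a)$ are distinct.

Assign each active link to the block to which its parent is assigned. In each block, call the $\beta M'$ active links with largest $\ell(a)$ *diverted*, or all of them if there are fewer. Call the other active links *loaded*.

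*The plan.* For each diverted link, its parent sends $1/M'$ to every device in the block. The blocks are disjoint, so each device $v$ receives a total $p_v\le\beta$ in this way.

We also send an amount $t(e)$ from parent to child along each link $e$, working down the tree. Let $t_v$ be the amount that $v$ receives from its parent, with $t_v=0$ at gateways.

- An overloaded device sends 1 along each of its loaded links and 0 to its other children.
- Any other device with $m_v\ge2$ sends $(t_v+p_v)/m_v$ to each child.
- A device with $m_v=1$ sends $(t_v+p_v-1)_+$ to its child.

By induction, $t(e)\le1$ for every link. We now check (8).

An overloaded device sends exactly one unit per active link. It receives at most 2, or at most 1 if it is a gateway. Its degree therefore falls by at least $x_v$.

Any other device with $m_v\ge2$ sends exactly what it receives. This is at most $2\le d_v-1$, or at most $1\le d_v-1$ at a gateway.

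A device with one child sends at most $\beta$, and sends nothing if it is a gateway. Its final degree is at most 3. A leaf sends nothing and also has final degree at most 3. Thus (8) holds.

*Cost along the links.* Put $t'(e)=(t(e)-\beta)_+$. Consider a device $v$ that is not overloaded. If $m_v=1$, the link to its child has $t'=0$. If $m_v\ge2$, each link to a child has
$$t'\le(t_v-\beta)_+/m_v.$$
Thus $t'$ vanishes except on links that have a level below a loaded link. On level $j$ below a loaded link, each value of $t'$ is at most $2^{-j}$, and the values sum to at most 1. In particular, $t'\le\beta$ from level $k$ onward. It follows that
$$\sum_et(e)|e|^\alpha\le2\beta E(T)+k\sum_{a\text{ loaded}}\ell(a)^\alpha.\tag{11}$$

It remains to bound the last term of (11) and the cost of the diversions. Let $Y$ be the set given by Lemma 6 for $M$. We split the active links $a$ into three cases, writing $v$ for the parent of $a$.

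*Case 1: $a$ is diverted, or $a$ is loaded and $\ell(a)\le3\rho(v)$.* Each such link contributes at most $k(3\rho(v))^\alpha$. Summing over overloaded devices, the total is at most
$$3k\sum_vx_v(3\rho(v))^\alpha\le3k(3/A)^\alpha\,\Phi_{M'}(T)\le\beta\,\Phi_{M'}(T).$$

*Case 2: $a$ is loaded and $e(a)\in Y$.* Since $\Phi_M\le\Phi_{M'}$, the total is at most
$$kE(Y)\le2k\big(\Phi_{M'}(T)-\mathrm{OPT}_M\big).$$

*Case 3: all other loaded links.* Fix a block $B_z$ to which such links are assigned, and consider one with $\ell(a)\in[r,2r)$. The child of $e(a)$ is within distance $k\ell(a)$ of $v$, and $|vz|\le2\rho(v)<\ell(a)$. So this child is within distance $4kr$ of $z$.

At most $(32\sqrt2\,kA+2)^2\le(48kA)^2$ of the $r$-cells meet that disk. Since $e(a)\notin Y$, the block has at most $D=(48kA)^2M$ such links $a$ for each $r$.

The block has exactly $\beta M'$ diverted links. Let $\lambda$ be the least value of $\ell$ among them. Every loaded link of the block has $\ell(a)\le\lambda$. Summing a geometric series over $r$, the links of Case 3 in this block satisfy
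$$\sum\ell(a)^\alpha\le3D\lambda^\alpha\le\frac{3D}{\beta M'}\sum_{a\text{ diverted in }B_z}\ell(a)^\alpha.$$
The links $e(a)$ are distinct, so Case 3 contributes at most $3kD\,E(T)/(\beta M')=\beta E(T)$ over all blocks.

Adding the three cases to the term $2\beta E(T)$ of (11), and using $E(T)\le\Phi_{M'}(T)$, gives (10). ∎

*Theorem 2:* Let $\alpha\ge1$, $\gamma\in(0,1]$ and $\varepsilon>0$. For a suitable $k$, Algorithm 2 has the following guarantee. Given $n$ devices in the plane, any $K\ge1$, any fan-in bounds $b_v\ge2$, and any uplink energies satisfying (1), it returns a feasible aggregation tree of energy at most $(1+\varepsilon)\mathrm{OPT}$. It is deterministic and runs in time $f(\alpha,\gamma,\varepsilon)\,n^{O(1)}$, with an absolute exponent.

*Proof:* We may assume $n\ge M_N$. By Lemma 7, every $T_i$ has a transfer plan, so every iteration yields a feasible tree. By (4), some $i\in\{1,\dots,N\}$ satisfies
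$$\mathrm{OPT}_{M_i}-\mathrm{OPT}_{M_{i-1}}\le\frac{\mathrm{OPT}}N=\frac\beta k\,\mathrm{OPT}.$$
For this $i$, Theorem 1 gives
$$\Phi_{M_i}(T_i)\le(1+\beta)\mathrm{OPT},\qquad\Phi_{M_i}(T_i)-\mathrm{OPT}_{M_{i-1}}\le\frac{2\beta}k\,\mathrm{OPT}.$$
By Lemma 7, $T_i$ has a plan of cost at most $8\beta\,\mathrm{OPT}+4\beta\,\mathrm{OPT}$. Lemma 5 then produces a feasible tree of energy at most
$$\Big((1+\beta)^{1/\alpha}+2(12\beta)^{1/\alpha}\Big)^\alpha\,\mathrm{OPT}.$$
The factor tends to 1 as $k$ grows. Choose $k$ so that it is at most $1+\varepsilon$. All quantities in (9) then depend only on $\alpha$ and $\varepsilon$. The time bound follows from Theorem 1 and Lemma 5. ∎

*Corollary 1:* Let $\alpha\ge1$ and $\varepsilon>0$. Given $n$ distinct points in the plane with integer degree bounds $\Delta_v\ge3$, one can find in time $f(\alpha,\varepsilon)\,n^{O(1)}$ a spanning tree that respects all the bounds and whose cost $\sum_e|e|^\alpha$ is at most $1+\varepsilon$ times the least possible under those bounds. In particular, the Euclidean degree-3 and degree-4 minimum spanning tree problems in the plane have polynomial-time approximation schemes.

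*Proof:* Place the server at one of the points, say $u$. Set $K=1$, $\gamma=1$, $c_u=0$ and $b_u=\Delta_u$. For $v\ne u$, set $c_v=\infty$ and $b_v=\Delta_v-1$. Deleting the uplink identifies the feasible aggregation trees with the degree-bounded spanning trees, and it preserves cost. ∎

## VI. Performance Evaluation

We compare trees with pairs by an elementary calculation, and report no experiments. Let $\alpha=2$ and $c_v=|vs|^2$, and let all devices lie within distance $R$ of the server.

If $u$ relays through $v$ in a pair, then
$$|us|^2+|vs|^2\le3\big(|uv|^2+|vs|^2\big).$$
Collecting every model by pairs and direct uploads therefore costs at least $\frac13\sum_v|vs|^2$. For devices placed uniformly in the disk, this bound has expectation $nR^2/6$.

Every finite subset of a unit square has a tour whose squared edge lengths sum to at most 4; see [12, Section 1]. Scaling to a square of side $2R$, opening the tour and adding one uplink gives $\mathrm{OPT}\le17R^2$. Algorithm 2 thus uses at most $17(1+\varepsilon)R^2$, whatever the value of $n$.

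For uniformly placed devices in this model, larger groups reduce the expected transmission energy by a factor $\Omega(n)$. The price is a larger number of hops.

## VII. Conclusion and Future Work

We gave an approximation scheme for minimum-energy D2D model aggregation in the plane, with at most $K$ uplinks, fan-in bounds of at least two, and uplink energies satisfying (1). It includes the planar Euclidean degree-bounded spanning tree problem for degrees of at least three. The proof replaces degree bounds by tolls based on local spacing, and restores the bounds with a minimum-cost flow.

The dependence of the running time on $\varepsilon$ is very large, so the result settles approximability without providing a practical scheduler. The analysis does not cover fan-in one, hop limits, or hard energy budgets of individual devices. The rounding in Lemmas 5–7 uses the dimension only to count grid cells. An approximation scheme for the tolled problem in a higher fixed dimension would therefore give one for the degree-bounded problem there as well.
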